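# EXACT SEARCH UNDER CONCAVE SCORES ON RANDOM DATA WITH SUBEXPONENTIALLY MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking by a learned matching function is costly, since every score requires a model evaluation. We study how many evaluations are needed to find the best of $n$ items in $\mathbb R^d$. The items are drawn independently from a known log-concave density. The score is an unknown quasi-concave function without plateaus, fixed independently of the items, and it can be evaluated at arbitrary points. We show that $\exp(O(\sqrt d\log^2 d))+\mathrm{poly}(d,\log n)$ evaluations find the exact best item with probability $1-1/d$, with no smoothness or conditioning assumption. For Gaussian items, $\sqrt d$ can be replaced by $(d\log n)^{1/4}$ when this is smaller. Lower bounds for the uniform ball and the Gaussian match these exponents up to the factor $\log^2d$, until the cost reaches $n^{\Omega(1)}$. In particular, Gaussian items can be searched with $n^{o(1)}$ evaluations up to dimension about $\log^3 n$, and not beyond. The upper bounds count evaluations only, and the remaining computation is not efficient.

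## 1 INTRODUCTION

Search and recommendation systems often rank items by a learned function $f(x,q)$ of an item $x$ and a query $q$. The paper *Fast Binary Functional Search on Graph* (FBFS; see also Tan et al., 2020) calls the problem of maximizing $f(\cdot,q)$ over a data set Optimal Binary Functional Search (OBFS). Its method, SL2G, builds a graph from $\ell_2$ distances alone and walks on it greedily by $f$. The analysis assumes that $f(\cdot,q)$ is concave, that its level sets are not too curved, and that every small ball contains an item. The last condition is verified for random data.

This leaves the main quantitative question open. The guarantee is approximate, it does not bound the cost, and the density condition makes $n$ exponential in $d$. Maximizing a concave function over a continuous domain takes polynomially many evaluations. However, the best item need not be the one closest to the continuous optimum. How many evaluations does it take to find that item?

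We answer this question up to logarithmic factors in the exponent. The answer is neither polynomial nor exponential in $d$.

| Items | Sufficient | Necessary | Largest $d$ with cost $n^{o(1)}$ |
|---|---|---|---|
| Log-concave | $\exp(\tilde O(\sqrt d))$ | $\exp(\Omega(\sqrt d))$, on the ball | about $\log^2 n$ |
| Gaussian, $\log n\le d$ | $\exp(\tilde O((d\log n)^{1/4}))$ | $\exp(\Omega((d\log n)^{1/4}))$ | about $\log^3 n$ |

The upper bounds have an additive term $\mathrm{poly}(d,\log n)$, and the lower bounds are capped at $n^{\Omega(1)}$. As in the abstract, the density is known, the score is quasi-concave and independent of the items, and evaluations away from the items are allowed.

Our method retrieves and then reranks. It locates a superlevel set $K$ that holds about $d$ items, learns a region containing almost all of $K$, and evaluates the items in that region. The difficulty is that $K$ is an arbitrary convex set. Learning it accurately takes exponentially many samples, while an enclosing ellipsoid may hold exponentially many items.

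The contributions are the following:

- A covering theorem for log-concave measures in nearly isotropic position (Theorem 3). For $1/d\le t\le1$, each is almost entirely contained in a $(1+\tilde O(t))$-dilate of one of $\exp(\exp(\tilde O(1/t)))$ fixed convex sets.
- An exact search algorithm with the evaluation bounds above (Theorem 1).
- Matching lower bounds (Theorem 2). We also show that on the ball, a guarantee holding for all concave scores at once costs $\Omega(\min\{n,e^{cd}\})$ evaluations (Proposition 1).

## 2 BACKGROUND OF SEARCH WITH EXPENSIVE SCORES

Xu, Silwal and Indyk (2024) also count evaluations of an expensive function. They treat worst-case data and a metric within a factor $D$ of a known proxy. They find a $(1+\epsilon)$-approximate neighbor with $(D/\epsilon)^{O(\lambda)}$ evaluations, up to logarithmic factors, where $\lambda$ is the doubling dimension. Their algorithm is efficient and evaluates items only. Ours needs random data, but it is exact and has no distortion parameter. Convex optimization over discrete sets is studied by Basu and Oertel (2017), and classification of points by an unknown convex body in low dimension by Har-Peled, Jones and Rahul (2019). For uniform data, known tools give $2^{O(d)}$ candidates: enclose most of $K$ in an ellipsoid and apply the slicing theorem (Klartag & Lehec, 2025). We know of no earlier subexponential bound for general concave scores.

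In learning theory, Klivans, O'Donnell and Servedio (2008) learn convex sets under the Gaussian measure from $\exp(\tilde O(\sqrt d))$ examples, by truncating Hermite expansions. Their error is additive, so the result says nothing about a set of measure $d/n$. For small constant relative error, Goyal and Rademacher (2009) proved a lower bound of $\exp(\Omega(\sqrt d))$ samples, and Kur, Dagan and Rakhlin (2019) raised it to $\exp(\Omega(d))$. We also truncate Hermite expansions, but we apply this to a transport map. Our lower bound uses the random polytopes of Nazarov (2003).

The transport map combines known devices. We use Gaussian localization (Eldan, 2013), the heat-flow map of Kim and Milman (2012), and average Lipschitz bounds in the spirit of Mikulincer and Shenfeld (2024). We also use the entropic proofs of Caffarelli's contraction theorem by Fathi, Gozlan and Prod'homme (2020) and by Chewi and Pooladian (2023). Our estimate (7) is modeled on the curvature bound for Hessian metrics of Kolesnikov (2014). Eldan and Lehec (2014), Bizeul and Klartag (2025) and Brazitikos (2026) compare log-concave measures, or their normalized sums, with Gaussians on convex test functions. For a single general measure such a comparison loses a growing factor. We can afford only $1+o(1)$, so we compare a measure with a smoothed copy of itself (Lemma 2).

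## 3 BINARY FUNCTIONAL SEARCH WITH FEW EVALUATIONS

### 3.1 DEFINITIONS AND NOTATIONS

We fix the query and write $f$ for $f(\cdot,q)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds an absolute constant.

**Definition 1.** *(Random OBFS) The set $S$ consists of $n\ge2$ independent points from a log-concave density $p$ on $\mathbb R^d$. The score $f$ is continuous and quasi-concave on the support of $p$, satisfies $p\{f=\tau\}=0$ for every $\tau$, and is fixed before $S$ is drawn. An algorithm knows $p$ and $S$ and may evaluate $f$ at any point of the support. It succeeds if it returns $\arg\max_{x\in S}f(x)$. Its cost is the largest number of evaluations it makes.*

Quasi-concave means that the sets $\{f\ge\tau\}$ are convex. Examples are increasing functions of concave scores, such as a sigmoid applied to the negative of an input-convex network (Amos et al., 2017).

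**Definition 2.** *A log-concave probability measure is rounded if its mean has norm at most $1/100$ and its covariance lies between $I/2$ and $2I$. It is isotropic if its mean is $0$ and its covariance is $I$.*

Table 1: Notations.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or operator norm of a matrix |
| $B(r)$ | The closed ball of radius $r$ about the origin |
| $p_K$ | $p$ conditioned on $K$ |
| $K_\mu,\ a_\mu$ | The support and the mean of $\mu$ |
| $K_\mu^\alpha$ | The dilate $a_\mu+(1+\alpha)(K_\mu-a_\mu)$ |
| $\gamma$ | The standard Gaussian measure |
| $P_t$ | $P_tF(\xi)=\int F(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi')\,d\gamma(\xi')$ |
| $W_1$ | The Wasserstein distance of order one |

We use the inequalities of Prékopa, Brascamp–Lieb and Cramér–Rao. We also use two standard properties of an isotropic log-concave vector $X$: its support contains $B(c)$, and $\mathbb P(\|X\|>u\sqrt d)\le Ce^{-cu}$. Three further results are quoted. In them, $Z\sim\gamma$ is independent of $X$.

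**Fact 1** (Klartag & Lehec, 2024, Section 7; see also Bizeul & Klartag, 2025, Proposition 2.3). *Let $X$ be isotropic, log-concave and compactly supported. If $0<s\le r\le 1/(C\log d)$, then $\|\mathrm{Cov}(X\mid sX+Z)\|\le2$ except with probability $Ce^{-c/r^2}$.*

**Fact 2** (Bizeul & Klartag, 2025, Theorem 1.5, with Klartag, 2023). *Let $X$ be isotropic and log-concave. Every nonnegative, convex, positively homogeneous $h:\mathbb R^d\to\mathbb R$ satisfies $\mathbb Eh(Z)\le C\log d\cdot\mathbb Eh(X)$.*

**Fact 3** (Lovász & Vempala, 2006). *A rounded measure can be sampled within total variation $\epsilon<1/2$ using $(d\log(1/\epsilon))^C$ evaluations of a function proportional to its density.*

### 3.2 THE NUMBER OF EVALUATIONS

Set
$$\Delta=\begin{cases}\sqrt{d\cdot\min\{d,\log n\}}&\text{if $p$ is Gaussian,}\\ d&\text{otherwise.}\end{cases}$$

**Theorem 1.** *For every log-concave $p$ there is an algorithm for Random OBFS that succeeds with probability at least $1-1/d$ for each score. Its cost is at most*
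$$\exp\big(C\sqrt\Delta\,\log^2d\big)+(d\log n)^C.$$
*It uses the scores only through comparisons. Its other computation is unrestricted.*

**Theorem 2.** *Let $p$ be standard Gaussian or uniform on $B(1)$, and let $n$ exceed an absolute constant. Every algorithm for Random OBFS that succeeds with probability at least $1/2$ for each concave score has cost at least*
$$\exp\big(c\min\{\log n,\sqrt\Delta\}\big).$$
*This holds even if evaluations also return supergradients.*

**Corollary 1.** *For Gaussian items, Random OBFS has cost $n^{o(1)}$ when $d=o(\log^3n/(\log\log n)^8)$, and cost $n^{\Omega(1)}$ when $d\ge\log^3n$. For every log-concave $p$, it has cost $n^{o(1)}$ when $d=o(\log^2n/(\log\log n)^4)$. On the ball, it has cost $n^{\Omega(1)}$ when $d\ge\log^2n$.*

### 3.3 COVERING BY FEW CONVEX SETS

The upper bound rests on the following theorem.

**Theorem 3.** *Let $\mathcal M$ be any nonempty family of rounded measures supported in $B(d^2)$. Let $1/d\le t\le1$ and $\alpha=Ct\log^2d$. There is a subfamily $\mathcal R\subset\mathcal M$ with*
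$$\log|\mathcal R|\le\exp\big(C\log^2(d)/t\big)$$
*such that every $\mu\in\mathcal M$ has some $\nu\in\mathcal R$ with $\mu(K_\nu^\alpha)\ge1-d^{-7}$.*

We write $\mu$, up to a small error, as the image of a Gaussian under a map $T$ into $K_\mu$. The smoothed map $P_tT$ still takes values in $K_\mu$, by convexity. It is close to a polynomial of degree $\tilde O(1/t)$, so there are few possibilities for it.

The problem is to recover $\mu$ from $P_tT$. Smoothing moves each Gaussian coordinate by about $\sqrt t$, and a dilation by $1+\sqrt t$ would be too large. We construct $T$ so that a correction of size $\tilde O(t)$ is enough.

Below, $z$ and $g$ are independent standard Gaussian vectors in $\mathbb R^d$, and $P_t$ acts on both. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *There is a number $b\le C\log d$, depending only on $d$, with the following property. Let $\mu$ be isotropic, log-concave and supported in $B(2d^2)$. Then there is a smooth map $T:\mathbb R^d\times\mathbb R^d\to K_\mu$ with bounded Jacobian $\nabla T$ such that:*

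(a) *the law of $T(z,g)$ is within $d^{-11}$ of $\mu$ in $W_1$;*

(b) *the block $A=\partial_gT$ is symmetric and $0\preceq A\preceq bI$;*

(c) *$\nabla T\,\nabla T^{\top}\preceq bA+\omega I$ for a function $\omega\ge0$ with $\mathbb E\omega\le d^{-95}$.*

**Lemma 2.** *For this $\mu$ and $T$, every convex $L$-Lipschitz function $h$ and every $0<t\le1$ satisfy*
$$\int h\,d\mu\le\mathbb E\,h\big(P_tT(z,g)+bt\,g\big)+Ld^{-10}.$$

*Proof of Theorem 3.* For $\mu\in\mathcal M$ let $\Lambda_\mu=\mathrm{Cov}(\mu)^{1/2}$. The image of $\mu$ under $x\mapsto\Lambda_\mu^{-1}(x-a_\mu)$ is isotropic and supported in $B(2d^2)$. Let $T_\mu$ be its map from Lemma 1, and put
$$F_\mu=P_t(a_\mu+\Lambda_\mu T_\mu).$$
Then $F_\mu$ takes values in $K_\mu$. By Lemma 2, every convex $L$-Lipschitz $h$ satisfies
$$\int h\,d\mu\le\mathbb Eh(F_\mu+bt\Lambda_\mu g)+2Ld^{-10}.\tag{1}$$

*Choice of $\mathcal R$.* The operator $P_t$ multiplies Hermite components of degree $j$ by $e^{-tj}$. Let $k=\lceil13\log(d)/t\rceil$. Since $K_\mu\subset B(d^2)$, truncating $F_\mu$ at degree $k$ changes it by at most $e^{-tk}d^2\le d^{-11}$ in $L^2(\gamma)$. The truncations lie in a ball of radius $d^2$ in a space of dimension $D\le d(2d+1)^k$.

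Partition this ball into $(Cd^{13})^D$ cells of diameter at most $d^{-11}$. Put into $\mathcal R$ one measure from each cell that contains a truncation. Then $\mathcal R$ has the stated size, and each $\mu\in\mathcal M$ has a $\nu\in\mathcal R$ with
$$\mathbb E\|F_\mu-F_\nu\|\le3d^{-11}.\tag{2}$$

*Containment.* Let $|x|_\nu=\inf\{s>0:x\in s(K_\nu-a_\nu)\}$. This function is subadditive, and it is $C$-Lipschitz because $K_\nu-a_\nu\supset B(c)$. Since $|x-a_\nu|_\nu\le1$ on $K_\nu$, Fact 2 gives $\mathbb E|\Lambda_\nu g|_\nu\le C\log d$.

We have $\Lambda_\mu^2\preceq4\Lambda_\nu^2$, so $2\Lambda_\nu g$ has the law of $\Lambda_\mu g$ plus an independent centered Gaussian. Jensen's inequality gives $\mathbb E|\Lambda_\mu g|_\nu\le C\log d$. By Gaussian concentration, there is $M=C\log d$ with
$$\mathbb E\big(|\Lambda_\mu g|_\nu-M\big)_+\le d^{-11}.\tag{3}$$

Take $h(x)=(|x-a_\nu|_\nu-1-btM)_+$. Since $F_\nu\in K_\nu$, subadditivity gives
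$$h(F_\mu+bt\Lambda_\mu g)\le C\|F_\mu-F_\nu\|+bt\big(|\Lambda_\mu g|_\nu-M\big)_+.$$
By (1), (2) and (3), $\int h\,d\mu\le Cd^{-10}$. Markov's inequality and $t\ge1/d$ give $\mu\{h>t\}\le d^{-7}$. Finally, $\{h\le t\}\subset K_\nu^\alpha$ whenever $\alpha\ge btM+t$. □

### 3.4 THE SEARCH ALGORITHM

The parameter $\Delta$ measures how fast a convex set gains mass under dilation.

**Lemma 3.** *Let $K$ be convex with $p(K)\ge1/n$, and let $a$ be the mean of $p_K$. For every $\alpha\ge0$,*
$$p\big(a+(1+\alpha)(K-a)\big)\le e^{2\alpha\Delta}p(K).$$

*Proof.* The function $\phi(s)=\log p(a+s(K-a))$ is concave by Prékopa's theorem. It therefore suffices to bound its left derivative at $1$ by $2\Delta$. Let $X\sim p_K$. For $0<s<1$, log-concavity gives
$$e^{\phi(s)}=s^d\int_Kp(a+s(x-a))\,dx\ \ge\ s^d\,p(K)\,\mathbb E\Big(\frac{p(a)}{p(X)}\Big)^{1-s}.$$
The expectation is at least $1$ by Jensen's inequality, because $\mathbb E\log p(X)\le\log p(a)$. So the left derivative is at most $d$.

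If $p$ is Gaussian, we may assume $p=\gamma$ by affine invariance. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\mathrm{Cov}(X)$. Differentiating the integral gives
$$\phi'(1)=d-\mathbb E\langle X,X-a\rangle=\sum_i(1-\sigma_i).$$
A Gaussian maximizes entropy for a given covariance, so
$$\log n\ge\mathrm{KL}(p_K\,\|\,\gamma)\ge\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)\ge\tfrac14\sum_i(1-\sigma_i)_+^2.$$
By Cauchy–Schwarz, $\phi'(1)\le2\sqrt{d\log n}$. □

The right level is found by repeated halving and random-walk sampling, which is a standard procedure. Appendix C gives the details.

**Lemma 4.** *Let $n>4d$. With $(d\log n)^C$ evaluations, and without looking at $S$, one can find a level $\tau$ and affine coordinates such that the following holds with probability at least $1-d^{-2}$. For $K=\{f\ge\tau\}\cap B(d^2)$, the measure $p_K$ is rounded, and*
$$d/(2n)\le p(K)\le3d/n,\qquad p(\{f\ge\tau\}\setminus K)\le d^{-5}p(K).$$

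---

**Algorithm 1** Retrieve and Rerank by Convex Covers

1. **input:** density $p$, data set $S$, score $f$. If $n\le4d$, evaluate every item and return the best.
2. Find $\tau$, the coordinates and $K$ by Lemma 4.
3. Let $\mathcal M$ be the family of rounded measures $p_{K'}$, where $K'\subset B(d^2)$ is convex and $1/n\le p(K')\le3d/n$.
4. Take $\mathcal R$ and $\alpha$ from Theorem 3 with $t=\Delta^{-1/2}$.
5. Sample $N=\lceil d^{13}\log(2|\mathcal R|)\rceil$ points from $p_K$ by Fact 3.
6. Among the sets $K_\nu^\alpha$ with $\nu\in\mathcal R$, let $Q$ contain the most sample points.
7. Evaluate the items in $Q$, giving up if there are more than $d^3e^{2\alpha\Delta}$.
8. **output:** the best evaluated item.

---

*Proof of Theorem 1.* Assume $n>4d$ and that Step 2 succeeds, so that $p_K\in\mathcal M$. One evaluation of $f$ gives the density of $p_K$ at a point, up to normalization. We run the sampler with error $d^{-2}/N$. Except with probability $d^{-2}$, the samples may then be treated as exact and independent.

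By Hoeffding's inequality, except with probability $2^{-d}$, each set $K_\nu^\alpha$ has empirical frequency within $d^{-6}$ of its $p_K$-measure. Theorem 3 then gives
$$p_K(Q)\ge1-d^{-7}-2d^{-6}\ge1-d^{-5}.$$

Steps 2 to 6 do not look at $S$, so $S$ is independent of $K$ and $Q$. Except with probability $e^{-d/2}$, some item lies in $K$, and then the best item lies in $\{f\ge\tau\}$. The expected number of items in $\{f\ge\tau\}\setminus Q$ is at most $2d^{-5}\,np(K)\le6d^{-4}$. By Lemma 3, the expected number of items in $Q$ is at most $3de^{2\alpha\Delta}$, so Step 7 gives up with probability at most $3d^{-2}$. These failure probabilities sum to less than $1/d$.

With $t=\Delta^{-1/2}$, both $N$ and $d^3e^{2\alpha\Delta}$ are at most $\exp(C\sqrt\Delta\log^2d)$. Each sample in Step 5 costs $d^C$ evaluations. Adding Step 2 gives the stated cost, and we abort any run that would exceed it. □

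## 4 LOWER BOUNDS

### 4.1 SCORES INDEPENDENT OF THE ITEMS

The hard score is a negative norm with many hidden linear penalties. It turns the search into a search for one unpenalized item among many candidates.

*Proof of Theorem 2.* We construct a random score independent of $S$. It suffices to bound the success probability on average over this score.

*The radial law.* Let $\Psi(\rho)=p(B(\rho))$ and $\beta(\rho)=\rho\Psi'(\rho)/\Psi(\rho)$. We claim that
$$\beta(\rho)\ge c\Delta\quad\text{whenever }\ 0<\Psi(\rho)\le n^{-1/2}.\tag{4}$$
On the ball, $\beta=d$. For the Gaussian, $\beta(\rho)=d-\mathbb E[\|Z\|^2\mid\|Z\|\le\rho]$, which is nonincreasing in $\rho$. Put $u=\min\{\frac12\log n,\,d/16\}$ and define $\rho_0$ by $\Psi(\rho_0)=e^{-u}$. The chi-square tail bound of Laurent and Massart (2000) gives $\rho_0^2\ge d-2\sqrt{du}\ge d/2$. Hence $\sqrt d-\rho_0\le2\sqrt u$. Since $\log\Psi$ is concave and $\Psi(\sqrt d)\ge1/2$,
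$$\beta(\rho_0)\ge\rho_0\,\frac{u-\log2}{2\sqrt u}\ge c\sqrt{du}.$$
This proves (4).

*Candidates.* Let $\ell=c_1\min\{\log n,\sqrt\Delta\}$ for a small constant $c_1\le1/2$. We may assume that $\ell$ is large, and $o(1)$ refers to $\ell\to\infty$. Define $\rho$ by $n\Psi(\rho)=e^\ell$, and call the items in $B(\rho)$ candidates. By (4),
$$n\Psi(\rho e^{-1/\ell})\le e^{\ell-c\Delta/\ell}\le e^{-\ell}.$$
Also $\ell\le\sqrt d$, and two independent directions have cosine above $0.1$ with probability at most $e^{-d/200}$. So the following hold with probability $1-o(1)$:

- there are between $e^\ell/2$ and $2e^\ell$ candidates;
- their norms lie in $[\rho e^{-1/\ell},\rho]$;
- their pairwise cosines are at most $0.1$.

*The score.* Let $\bar\Phi$ be the standard normal tail function, and set
$$\kappa=\sqrt{6\ell},\qquad m=16e^7,\qquad\eta=1/(8m),\qquad M=\lceil m\ell/\bar\Phi(\kappa)\rceil\le C\ell^{3/2}e^{3\ell}.$$
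Draw independent standard Gaussian vectors $w_1,\dots,w_M$, and reveal them to the algorithm. Make each index active independently with probability $\eta$, and keep these choices hidden. Define the concave score
$$f(x)=-\max\Big\{\|x\|,\ \max_{i\text{ active}}\langle w_i,x\rangle/\kappa\Big\}.$$
Say that $i$ blocks $x$ if $\langle w_i,x\rangle>\kappa\rho$. An item has $f(x)\ge-\rho$ exactly when it is a candidate with no active blocker. Call such an item good.

An index blocks a given candidate with probability between $\bar\Phi(\kappa e^{1/\ell})$ and $\bar\Phi(\kappa)$. By Mills' ratio, the former is at least $e^{-7}\bar\Phi(\kappa)$. The expected number of blockers thus lies between $16\ell$ and $m\ell+1$. By Chernoff's bound, with probability $1-o(1)$ every candidate has between $8\ell$ and $2m\ell$ blockers.

An index blocking two candidates $x,x'$ has $\langle w_i,x+x'\rangle>2\kappa\rho$, while $\|x+x'\|^2\le2.2\rho^2$. This has probability at most $e^{-60\ell/11}$. Since $4Me^{2\ell}e^{-60\ell/11}=o(1)$, with probability $1-o(1)$ no index blocks two candidates.

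Fix $S$ and $w_1,\dots,w_M$ with all these properties. The candidates are then good independently, each with probability at least $(1-\eta)^{2m\ell}\ge e^{-\ell/2}$. So a good item exists with probability $1-o(1)$, and in that case the best item is good.

*Finding a good item.* Suppose the algorithm makes at most $N$ evaluations. Add one more at its output. To answer an evaluation at $x$, inspect the indices in decreasing order of $\langle w_i,x\rangle$ until an active one is found or none remain. This determines $f(x)$ and a supergradient. Each newly inspected index is active with probability $\eta$, independently of the past. So the expected number of distinct inspected indices is at most $(N+1)/\eta$.

For a candidate $x$, let $I_x$ be the event that some blocker of $x$ is inspected. The sets of blockers are disjoint, so $\sum_x\mathbb P(I_x)\le(N+1)/\eta$. If the output is $x$ and $x$ is good, then at least $8\ell$ blockers of $x$ were inspected and all were inactive. This has probability at most $(1-\eta)^{8\ell}\,\mathbb P(I_x)$. Summing over $x$, the success probability is at most
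$$o(1)+\frac{N+1}{\eta}\,e^{-8\eta\ell}.$$
Success with probability $1/2$ therefore requires $N\ge e^{4\eta\ell}$. □

### 4.2 GUARANTEES FOR ALL SCORES AT ONCE

The analysis of SL2G imposes conditions on $S$ and then covers a whole class of scores simultaneously. An exact guarantee of that form, for all concave scores, cannot be subexponential.

**Proposition 1.** *Let $S$ consist of $n$ independent uniform points in $B(1)$, and let $k=\min\{n,\lfloor e^{d/1000}\rfloor\}$. With probability $1-e^{-cd}$, the set $S$ has the following property. Every algorithm that finds the best item of $S$ with probability at least $2/3$ for every concave $f$ has cost at least $(k-1)/3$.*

*Proof.* Let $x_1,\dots,x_k$ be the items of smallest norm, in increasing order. With probability $1-e^{-cd}$, we have $\|x_k\|\le1.1\|x_1\|$ and all pairwise angles exceed $80^\circ$. For $j\ge2$, let $-f_j$ be the gauge of the convex hull of $B(1)$ and $1.2x_j/\|x_j\|$.

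The score $f_j$ equals $-\|x\|$ outside the cone of half-angle $\arccos(1/1.2)<34^\circ$ about $x_j$. Moreover $f_j(x_j)>f_j(x_1)$. On the score $-\|x\|$, the algorithm returns $x_1$ with probability at least $2/3$. On $f_j$, it does so with probability at most $1/3$. Hence its run on $-\|x\|$ evaluates a point of the $j$th cone with probability at least $1/3$. Away from the origin, the cones are disjoint. □

## 5 CONCLUSION

For quasi-concave scores independent of log-concave items, exact OBFS takes $\exp(\tilde\Theta(\sqrt d))$ evaluations in the worst case, unless a power of $n$ is smaller and apart from a term polynomial in $d$ and $\log n$. For Gaussian items, the threshold for $n^{o(1)}$ evaluations lies at dimension about $\log^3n$.

Algorithm 1 is not a practical index. The family $\mathcal R$ can be doubly exponential in size, and we give no efficient way to construct or search it. It remains open whether the same bounds can be reached with comparable running time, or with evaluations at the items only.

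## REFERENCES

- *Fast binary functional search on graph* (FBFS). The source paper.
- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. SIAM J. Optim., 2017.
- P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.
- S. Brazitikos. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060, 2026.
- S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. C. R. Math., 2023.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. GAFA Seminar Notes, 2014.
- M. Fathi, N. Gozlan, M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. Calc. Var. PDE, 2020.
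- N. Goyal, L. Rademacher. Learning convex bodies is hard. COLT, 2009.
- S. Har-Peled, M. Jones, S. Rahul. Active learning a convex body in low dimensions. arXiv:1903.03693, 2019.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inven. Anal., 2023.
- B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.
- B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. GAFA, 2025.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.
- A. Kolesnikov. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. DCDS, 2014.
- G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.
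- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- F. Léger. A gradient descent perspective on Sinkhorn. Appl. Math. Optim., 2021.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- D. Mikulincer, Y. Shenfeld. The Brownian transport map. Probab. Theory Relat. Fields, 2024.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. GAFA Seminar Notes, 2003.
- S. Tan, Z. Zhou, Z. Xu, P. Li. Fast item ranking under neural network based measures. WSDM, 2020.
- H. Xu, S. Silwal, P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.

## A PROOF FOR LEMMA 1

Let $X\sim\mu$ and $R=2d^2$. Take $r=1/(C\log d)$ as in Fact 1, and put $\lambda=1/r\ge1$. For $\theta\in\mathbb R^d$, define the probability measure
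$$d\mu_\theta(x)\ \propto\ e^{\langle\theta,x\rangle-r^2\|x\|^2/2}\,d\mu(x).$$
Given $Y=rX+Z$, the law of $X$ is $\mu_{rY}$. We use $z$ to generate $Y$, and $g$ to generate $X$ given $Y$.

**Step 1: generating $Y$.** For $0\le s\le r$, let $m_s(y)$ and $V_s(y)$ be the mean and covariance of $X$ given $sX+Z=y$. The field $m_s$ is smooth, bounded and Lipschitz, with $\nabla m_s=sV_s$. For smooth compactly supported $\chi$,
$$\tfrac{d}{ds}\mathbb E\chi(sX+Z)=\mathbb E\langle\nabla\chi(sX+Z),m_s(sX+Z)\rangle.$$
Thus the law of $sX+Z$ solves the continuity equation with velocity $m_s$. The solution of $\dot y_s=m_s(y_s)$, $y_0=z$, therefore has the law of $sX+Z$ at time $s$. Put $G(z)=y_r$. By Grönwall's inequality,
$$\|\nabla G(z)\|\le\exp\int_0^rs\|V_s(y_s)\|\,ds.$$

The support bound and Brascamp–Lieb give $\|V_s\|\le\min\{R^2,s^{-2}\}$. So the integral is at most $\frac12+\log R$. The part of the integral where $\|V_s\|\le2$ is at most $1$. By Fact 1, the rest has expectation at most $CR^2e^{-c/r^2}\le d^{-100}$. Markov's inequality gives
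$$\|\nabla G\|\le2R\ \text{ everywhere},\qquad\mathbb P(\|\nabla G\|>e^2)\le d^{-100}.\tag{5}$$

**Step 2: generating $X$ given $Y$.** Fix $0<\epsilon\le1$ with $\sqrt{\epsilon\lambda d}\le d^{-11}/2$. Starting from $\psi_0(\theta,x)=\|x\|^2/(2(\lambda+\epsilon))$, define the Sinkhorn iterates
$$\varphi_k(\theta,g)=\epsilon\log\int e^{(\langle g,x\rangle-\psi_k(\theta,x))/\epsilon}\,d\mu_\theta(x),$$
$$\psi_{k+1}(\theta,x)=\epsilon\log\int e^{(\langle g,x\rangle-\varphi_k(\theta,g))/\epsilon}\,d\gamma(g).$$
The support of $\mu$ is compact. By induction, $\varphi_k$ grows at most linearly in $g$, and each of its derivatives is bounded in $g$, locally uniformly in $\theta$. So all these functions are smooth and may be differentiated under the integrals.

Let $\pi_k(dx\mid g)$ and $\pi_k'(dg\mid x)$ be the probability measures obtained by normalizing the two integrands. Put
$$U_k=\nabla_g\varphi_k,\qquad A_k=\partial_gU_k,\qquad B_k=\partial_\theta U_k,\qquad H_k=\nabla_x^2\psi_k.$$
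Then $U_k$ is the mean of $\pi_k$, so it lies in $K_\mu$. Also $A_k=\mathrm{Cov}(\pi_k)/\epsilon$ and $H_{k+1}=\mathrm{Cov}(\pi_k')/\epsilon$ are positive definite.

*(i) The derivative in $g$.* We claim that for all $k$,
$$H_k\succeq I/(\lambda+\epsilon),\qquad A_k\preceq\lambda I.\tag{6}$$
The first bound holds for $k=0$. Suppose it holds for $k$. The density of $\pi_k$ is the log-concave density of $\mu$ times a factor whose negative logarithm has Hessian $(H_k+\epsilon r^2I)/\epsilon$. Brascamp–Lieb gives
$$A_k\preceq\Big(\frac1{\lambda+\epsilon}+\frac{\epsilon}{\lambda^2}\Big)^{-1}I\preceq\lambda I.$$
The negative log-density of $\pi_k'$ has Hessian $(A_k+\epsilon I)/\epsilon\preceq(\lambda+\epsilon)I/\epsilon$. Cramér–Rao then gives the first bound for $k+1$. This is the argument of Chewi and Pooladian (2023).

*(ii) The derivative in $\theta$.* We claim that
$$B_kB_k^\top\preceq36\lambda^3A_k.\tag{7}$$
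Write $\|v\|_H^2=v^\top Hv$. For a measure on a variable $x$ with covariance $\Sigma\succ0$, and any function $F$, Cauchy–Schwarz gives
$$\|\mathrm{Cov}(x,F)\|^2_{\Sigma^{-1}}\le\mathrm{Var}\,F.\tag{8}$$
Fix $\theta$ and a unit vector $e$. Let $u_k$ and $v_k$ be the derivatives of $\varphi_k$ and $\psi_k$ with respect to $\theta$ in direction $e$. Set
$$\mathsf U_k=\sup_g\|\nabla_gu_k\|_{A_k^{-1}},\qquad\mathsf V_k=\sup_x\|\nabla_xv_k\|_{H_k^{-1}},\qquad\mathsf V_0=0.$$

Let $F(x)=\epsilon\langle e,x\rangle-v_k(x)$. Up to a term independent of $g$, we have $u_k=\mathbb E_{\pi_k}F$. Hence $\nabla_gu_k=\mathrm{Cov}_{\pi_k}(x,F)/\epsilon$. By (8) and Brascamp–Lieb,
$$\|\nabla_gu_k\|^2_{A_k^{-1}}\le\frac{\mathrm{Var}_{\pi_k}F}{\epsilon}\le\mathbb E_{\pi_k}\|\nabla F\|^2_{H_k^{-1}}.$$
With (6), this gives $\mathsf U_k\le\mathsf V_k+\epsilon\sqrt{\lambda+\epsilon}$.

Similarly, $v_{k+1}=-\mathbb E_{\pi_k'}u_k$ and $\nabla_xv_{k+1}=-\mathrm{Cov}_{\pi_k'}(g,u_k)/\epsilon$. Therefore
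$$\|\nabla_xv_{k+1}\|^2_{H_{k+1}^{-1}}\le\frac{\mathrm{Var}_{\pi_k'}u_k}{\epsilon}\le\mathbb E_{\pi_k'}\|\nabla_gu_k\|^2_{(A_k+\epsilon I)^{-1}}\le\frac{\lambda}{\lambda+\epsilon}\,\mathsf U_k^2.$$
Thus $\mathsf V_{k+1}\le\zeta\,\mathsf U_k$ with $\zeta=\sqrt{\lambda/(\lambda+\epsilon)}$. Since $1-\zeta\ge\epsilon/(2(\lambda+\epsilon))$, the two recursions give
$$\mathsf U_k\le\frac{\epsilon\sqrt{\lambda+\epsilon}}{1-\zeta}\le2(\lambda+\epsilon)^{3/2}\le6\lambda^{3/2}.$$
As $\nabla_gu_k=B_ke$ and $e$ was arbitrary, $\|A_k^{-1/2}B_k\|\le6\lambda^{3/2}$. This is (7).

*(iii) The law of $U_k$.* We use the usual entropy argument for Sinkhorn's iteration (see Léger, 2021). Fix $\theta$. Let $\bar\Gamma=\gamma\otimes\mu_\theta$, and let
$$\Gamma_k=e^{(\langle g,x\rangle-\varphi_k-\psi_k)/\epsilon}\,\bar\Gamma=\gamma(dg)\,\pi_k(dx\mid g).$$
The $x$-marginal of $\Gamma_k$ is $\nu_k=e^{(\psi_{k+1}-\psi_k)/\epsilon}\mu_\theta$. By Fubini's theorem, $\gamma_k=e^{(\varphi_{k+1}-\varphi_k)/\epsilon}\gamma$ is also a probability measure. Direct substitution gives
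$$\mathrm{KL}(\bar\Gamma\|\Gamma_k)-\mathrm{KL}(\bar\Gamma\|\Gamma_{k+1})=\mathrm{KL}(\mu_\theta\|\nu_k)+\mathrm{KL}(\gamma\|\gamma_k).$$
Since $\mathrm{KL}(\bar\Gamma\|\Gamma_0)<\infty$, summing over $k$ shows that $\mathrm{KL}(\mu_\theta\|\nu_k)\to0$. The support is compact, so $W_1(\nu_k,\mu_\theta)\to0$.

Under $\Gamma_k$ we have $\mathbb E\|x-U_k\|^2=\epsilon\,\mathbb E\,\mathrm{tr}A_k\le\epsilon\lambda d$. Therefore, for every $\theta$,
$$\limsup_{k\to\infty}W_1\big(\text{law of }U_k(\theta,g),\ \mu_\theta\big)\le d^{-11}/2.\tag{9}$$

**Step 3: combining the maps.** Put $T(z,g)=U_k(rG(z),g)$. The measure $\mu$ is the average of $\mu_{rG(z)}$ over $z$. The distances in (9) are bounded by $2R$, so Fatou's lemma gives (a) for large $k$.

The Jacobian is $\nabla T=[\,rB_k\nabla G,\ A_k\,]$. By (6) and (7),
$$\nabla T\,\nabla T^\top\preceq r^2\|\nabla G\|^2B_kB_k^\top+A_k^2\preceq\lambda\big(36\|\nabla G\|^2+1\big)A_k.$$
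Take $b=(36e^4+1)\lambda$ and $\omega=d^5\,\mathbf 1\{\|\nabla G\|>e^2\}$. Then (5) and (6) show that $\nabla T$ is bounded and that (b) and (c) hold. □

## B PROOF FOR LEMMA 2

Let $\sigma=d^{-12}$ and $\tilde h(x)=\mathbb Eh(x+\sigma Z)$. This function is smooth, convex and $L$-Lipschitz. It satisfies
$$|\tilde h-h|\le L\sigma\sqrt d,\qquad0\preceq\nabla^2\tilde h\preceq(L/\sigma)I.$$
For $0\le s\le t$, put
$$F_s=P_sT+bs\,g,\qquad J_s=\nabla P_sT,\qquad A_s=\partial_gP_sT,\qquad H=\nabla^2\tilde h(F_s).$$
Derivatives commute with $P_s$ up to a factor, so $J_s=e^{-s}P_s\nabla T$ and $A_s=e^{-s}P_sA$. In particular, $A_s$ is symmetric and $0\preceq A_s\preceq bI$. By Jensen's inequality and Lemma 1(c),
$$J_sJ_s^\top\preceq e^{-2s}P_s(\nabla T\,\nabla T^\top)\preceq bA_s+(P_s\omega)I.\tag{10}$$

Let $\mathcal L$ be the generator of $P_s$. For $s>0$, Gaussian integration by parts gives
$$\mathbb E\langle\nabla\tilde h(F_s),\mathcal LP_sT\rangle=-\mathbb E\,\mathrm{tr}\big(H\,\nabla F_s\,J_s^\top\big)=-\mathbb E\,\mathrm{tr}\big(H(J_sJ_s^\top+bsA_s)\big),$$
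$$\mathbb E\langle\nabla\tilde h(F_s),g\rangle=\mathbb E\,\mathrm{tr}\big(H\,\partial_gF_s\big)=\mathbb E\,\mathrm{tr}\big(H(A_s+bsI)\big).$$
Since $\partial_sF_s=\mathcal LP_sT+bg$, we obtain
$$\frac{d}{ds}\mathbb E\tilde h(F_s)=\mathbb E\,\mathrm{tr}\Big(H\big[(bA_s-J_sJ_s^\top)+bs(bI-A_s)\big]\Big).$$
The matrices $H$ and $bI-A_s$ are positive semidefinite. By (10), the derivative is therefore at least
$$-\mathbb E\big[(P_s\omega)\,\mathrm{tr}H\big]\ge-(dL/\sigma)\,d^{-95}=-Ld^{-82}.$$
Integrating over $[0,t]$ gives $\mathbb E\tilde h(T)\le\mathbb E\tilde h(F_t)+Ld^{-82}$. Replacing $\tilde h$ by $h$ on both sides costs $2L\sigma\sqrt d$. By Lemma 1(a), replacing the law of $T$ by $\mu$ costs $Ld^{-11}$. The total error is at most $Ld^{-10}$. □

## C PROOF FOR LEMMA 4

Let $m=\lfloor\log_2(n/d)\rfloor$ and $s=\lceil(dm)^C\rceil$. Start with $\mu_0=p$, in coordinates that make it isotropic. For $j=0,\dots,m-1$, do the following.

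1. Sample $s$ points from $\mu_j$ by Fact 3, and let $\tau_{j+1}$ be a median of their scores.
2. Let $\mu_{j+1}$ be $\mu_j$ conditioned on $\{f\ge\tau_{j+1}\}$. It is log-concave because $f$ is quasi-concave. One evaluation of $f$ gives its density at a point, up to normalization.
3. Sample $s$ more points from $\mu_j$, and keep those with score at least $\tau_{j+1}$. Change coordinates so that the kept points have empirical mean $0$ and covariance $I$.

First suppose that the samples are exact. The score has no plateaus, so $\mu_j\{f\ge\tau_{j+1}\}$ is distributed as a central order statistic of $s$ uniform variables. It lies within $1/(20m)$ of $1/2$, except with probability $Cm^2/s$.

Linear functionals of an isotropic log-concave vector have bounded fourth moments. By Chebyshev's inequality, except with probability $d^C/s$, the mean and covariance of $\mu_{j+1}$ in the new coordinates are within $1/1000$ of $0$ and $I$. So $\mu_{j+1}$ is rounded, and Fact 3 applies in the next round.

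We run the sampler with error $1/(4msd^2)$ per point. For a large enough constant in the definition of $s$, the total failure probability is at most $d^{-2}$. The total cost is $(d\log n)^C$.

Put $\tau=\tau_m$. Since $d/n\le2^{-m}<2d/n$,
$$0.9\,d/n\le p\{f\ge\tau\}\le2.3\,d/n.$$
In the final coordinates, $\mu_m$ gives mass at most $Ce^{-cd^{3/2}}$ to the complement of $B(d^2)$. Restricting to this ball therefore changes the mass, mean and covariance of $\mu_m$ by at most $e^{-d}$. This proves all the stated properties of $K$. □
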